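# Correlation rounding under replica symmetry breaking: ultrametric measures and the exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on $t$ coordinates of a distribution on the hypercube brings the average absolute covariance down to $O(t^{-1/2})$. Jain, Koehler and Risteski showed that this is optimal, refuting the rate $O(1/t)$ conjectured by Allen, O'Donnell and Zhou. Their example is a replica symmetric spin glass, and they asked whether the ultrametric landscape of full replica symmetry breaking is a worse obstruction.

We show that for ultrametric measures the optimal rate is neither of these: it is $t^{-2/3+o(1)}$. The lower bound is a hierarchical code that resists every conditioning set. The upper bound uses only the ultrametric inequality. For measures with $k$ levels the optimal rate is $\Theta(k\log t/t)$, up to $k=(t/\log t)^{1/3}$. Finally, spin glasses satisfying the Ghirlanda–Guerra identities are far from extremal: in the thermodynamic limit their rate is $O(\log^2t/t)$, at every temperature.

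## 1 Introduction

Correlation rounding makes the coordinates of a random vector nearly pairwise independent by revealing a few of them. For $X\sim\mu$ on $\{\pm1\}^n$, its performance is measured by
$$\epsilon_t(\mu):=\min_{|S|\le t}\ \mathbb E_{X_S}\,\mathbb E_{\{i,j\}\sim\binom{[n]}2}\big|\operatorname{Cov}(X_i,X_j\mid X_S)\big|.$$
Every $\mu$ satisfies $\epsilon_t(\mu)=O(t^{-1/2})$ [RT12]. Allen, O'Donnell and Zhou conjectured the rate $O(1/t)$ [AO15]. Jain, Koehler and Risteski [JKR18] disproved this by showing that
$$\kappa_*:=\limsup_{t\to\infty}\ \sup_\mu\sqrt t\,\epsilon_t(\mu)>0.$$

Their example is the Sherrington–Kirkpatrick (SK) model at high temperature. They explain, however, that it was the *low* temperature picture, a deep hierarchy of nested clusters, that led them to spin glasses. Their second open problem asks whether such measures are harder to round, and whether spin glasses are extremal for $\kappa_*$.

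We determine how hard a hierarchy of clusters can be. Let $d$ be the Hamming distance divided by $n$. Call $\mu$ *ultrametric* if
$$d(x,z)\le\max\{d(x,y),d(y,z)\}$$
for all $x,y,z$ in its support. Its number of *levels* is the number of nonzero values of $d$ on the support. The weights of $\mu$ are arbitrary. We prove the following results.

1. **The optimal exponent for ultrametric measures.** Ultrametric measures violate the conjectured rate by a power of $t$, but they fall short of the worst case by a power of $t$.

   **Theorem 1.1.** *There is $c>0$ such that for every $\delta>0$ and all sufficiently large $t$,*
   $$c\left(\frac{\log t}{t}\right)^{2/3}\le\sup_{\mu\ \mathrm{ultrametric}}\epsilon_t(\mu)\le t^{-2/3+\delta}.$$

   Thus $\epsilon^{-3/2+o(1)}$ coordinates are necessary and sufficient to reach average covariance $\epsilon$. In particular, no sequence of ultrametric measures is extremal for $\kappa_*$. The proof is in Sections 4 and 7.

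2. **The cost of each level.** The difficulty grows linearly with the number of levels until it reaches the lower bound above.

   **Theorem 1.2.** *For large $t$ and $4\le k\le(t/\log t)^{1/3}$, the supremum of $\epsilon_t(\mu)$ over ultrametric $\mu$ with at most $k$ levels is $\Theta(k\log t/t)$.*

   The proof is in Sections 4 and 5.

3. **Spin glasses in the thermodynamic limit.** The Ghirlanda–Guerra identities (Section 2.2) constrain the weights as well as the geometry. Under them, the conjectured rate holds up to logarithms, even with infinitely many levels.

   **Theorem 1.3.** *Let $\mu_n$ be random measures on $\{\pm1\}^n$ that satisfy the Ghirlanda–Guerra identities in the limit. There is an absolute constant $C$ such that for all $t\ge2$,*
   $$\limsup_{n\to\infty}\mathbb E\,\epsilon_t(\mu_n)\le\frac{C\log^2t}{t}.$$

   The proof is in Section 6.

All the upper bounds are achieved by conditioning on random coordinates. The order of limits in Theorem 1.3 matters, since the example of [JKR18] has $t$ proportional to $n$. We do not analyze low temperature spin glasses in that regime, and we do not determine $\kappa_*$.

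## 2 Background and related work

### 2.1 Correlation rounding

The technique was developed for convex hierarchies in [BRS11, RT12]. It appears in inference, as the pinning lemma, in [Mon08]. Later work includes a version with Gaussian observations [Eld18], an application to covariance loss [JSS22], and heavy-tailed and fine-grained versions [ABH26, AHR26].

The closest results to ours are the lower bound of [JKR18] and the $O(1/t)$ bound of [AO15] for information flow on caterpillars. In [AO15] the *coordinates* are the leaves of a tree, whereas here the *configurations* are. We know of no earlier upper bound for ultrametric measures better than the general $O(t^{-1/2})$, and of no earlier ultrametric counterexample to the rate $O(1/t)$.

### 2.2 Ultrametricity and the Ghirlanda–Guerra identities

Let $X^1,X^2,\dots$ be independent samples from a random measure $\mu_n$, and let $R_{l,l'}=\frac1n\sum_iX^l_iX^{l'}_i$. We say that $(\mu_n)$ *satisfies the Ghirlanda–Guerra identities in the limit* [GG98] if every subsequential limit in law of this array has the following property. For each $N$, the conditional law of $R_{1,N+1}$ given $(R_{l,l'})_{l,l'\le N}$ is
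$$\frac1N\Big(\zeta+\sum_{l=2}^N\delta_{R_{1,l}}\Big),\tag{1}$$
where $\zeta$ is the law of $R_{1,2}$.

This holds at every temperature for generic mixed $p$-spin models. It also holds for the SK model after the standard perturbation, which does not change the limiting free energy [Pan13b, Chapter 3]. We use one theorem of spin glass theory.

**Theorem 2.1** (Panchenko [Pan13a]). *A limiting overlap array satisfying (1) has $R_{1,2}\ge\min\{R_{1,3},R_{2,3}\}$ almost surely.*

### 2.3 Hierarchical codes and the exponent 2/3

Our example is a superposition code [Cov72] with many layers. Such codes are related to Derrida's generalized random energy model [Der85, Mer09]. We analyze it with standard tools of information theory: threshold decoding, soft covering [Wyn75, Cuf13], and a Berry–Esseen estimate as in [PPV10].

The following heuristic explains the exponent. Take $k$ equally spaced levels, and let level $j$ become decodable after about $jt/k$ observations. The log-likelihood at one level grows by about $1/k$ per observation. Each level is therefore undecided for about $k$ steps, during which the covariances have size $1/k$. The average over time is $k/t$. On the other hand, the time at which a level is decoded fluctuates by $\sqrt{tk}$. This exceeds the spacing $t/k$ once $k>t^{1/3}$, and then adjacent levels are decoded together. A similar balance underlies cube root asymptotics in statistics [KP90].

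The upper bound has to exclude every other ultrametric construction. Its main tool, Lemma 7.1, is a discrete counterpart of the Gaussian integration by parts used to prove overlap concentration (see, for example, [Bar19]).

## 3 Technical tools

Throughout, $t$ is large and $c,C$ are absolute constants. We normalize $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and $\|x\|_p^p=\frac1n\sum_i|x_i|^p$.

### 3.1 Random conditioning

Draw $X\sim\mu$ and independent uniform indices $i_1,i_2,\dots$. Let $\pi_s$ be the law of $X$ given the observations $(i_r,X_{i_r})_{r\le s}$. Let $\pi=\pi_s$ for $s$ uniform in $\{t,\dots,2t-1\}$, and let $X'$ be a fresh sample from $\pi$. Given the observations, $X$ and $X'$ are independent with law $\pi$.

Write $m=\mathbb E_\pi X$ and $m^A=\mathbb E_\pi[X\mid X\in A]$. We bound
$$\bar\epsilon_t(\mu):=\mathbb E\,\mathbb E_{i,j}|\operatorname{Cov}_\pi(X_i,X_j)|,$$
where $i,j$ are independent and uniform. This suffices, because $\epsilon_{2t}\le2\bar\epsilon_t$ and $\epsilon_t$ is nonincreasing in $t$.

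**Lemma 3.1.** *For every set $A$ and $0<\theta\le1/2$,*
$$\mathbb E\left[\mathbf 1\{\theta\le\pi(A)<1\}\frac{\pi(A)}{1-\pi(A)}\|m^A-m\|_2^2\right]\le\frac{C\mu(A)\log(1/\theta)}t.$$

*Proof.* Let $\phi(y)=(y+\theta)\log(1+y/\theta)+(1-y)\log(1-y)$. Then $0\le\phi(y)\le Cy\log(1/\theta)$ on $[0,1]$.

Condition on the first $s$ observations and on $i_{s+1}=i$. Put $y=\pi_s(A)$ and $y'=\pi_{s+1}(A)$. Then $\mathbb Ey'=y$ and
$$\mathbb E|y'-y|\ge|\mathbb E(y'-y)X_i|=y|m_i^A-m_i|.$$
For $Y\ge0$, Pinsker's inequality gives $\mathbb E\,Y\log(Y/\mathbb EY)\ge(\mathbb E|Y-\mathbb EY|)^2/(2\mathbb EY)$. Apply it to $y'+\theta$ and to $1-y'$. For $\theta\le y<1$ we get
$$\mathbb E\phi(y')-\phi(y)\ge\frac12\Big(\frac1{y+\theta}+\frac1{1-y}\Big)y^2(m^A_i-m_i)^2\ge\frac{y\,(m_i^A-m_i)^2}{4(1-y)}.$$
For other $y$ the left side is nonnegative by convexity. Average over $i$ and sum over $s$. ∎

### 3.2 Centers of ultrametric balls

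Let $\mu$ be ultrametric with support $\Omega$. The closed balls $B(x,r)\subseteq\Omega$ of radius $r$ form a partition $\mathcal P_r$ of $\Omega$. Consider the Hilbert space of functions $g(r,B)$, for $r\in[0,1]$ and $B\in\mathcal P_r$, with squared norm $\int_0^1\sum_Bg(r,B)^2dr$. For an interval $I$ put
$$e_{x,I}(r,B)=\sqrt2\,\mathbf 1\{r\in I,\ x\in B\},\qquad e_x=e_{x,[0,1]}.$$

We have $\|e_x-e_y\|^2=4d(x,y)=\|x-y\|_2^2$. Hence $e_x-e_y\mapsto x-y$ extends to a linear isometry on the span of these differences. Let $\mathsf T$ be the orthogonal projection onto that span followed by this isometry. Then $\mathsf T$ is a contraction, and $o:=x-\mathsf Te_x$ does not depend on $x$. Define the *center*
$$z_r(x):=o+\mathsf Te_{x,[r,1]}.$$
It depends only on $r$ and $B(x,r)$, and $z_0(x)=x$. The construction gives
$$\|z_r(x)-z_{r'}(x)\|_2^2\le2|r-r'|,\tag{2}$$
$$\langle z_r(x)-z_{r'}(x),x-y\rangle=2(r'-r)\quad\text{if }r\le r'\le d(x,y),\tag{3}$$
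and, for probability measures $\nu,\nu'$ on $\Omega$,
$$\|\mathbb E_\nu X-\mathbb E_{\nu'}X\|_2^2=2\int_0^1\sum_{B\in\mathcal P_r}(\nu(B)-\nu'(B))^2dr.\tag{4}$$

Let $\rho_\theta(x)=\min\{r:\pi(B(x,r))\ge\theta\}$. The next lemma says that smaller balls contribute little to the covariances.

**Lemma 3.2.** *Fix $\pi$ and a function $r(x)\le\rho_\theta(x)$. Put $Z=z_{r(X)}(X)$ and $Z'=z_{r(X')}(X')$. Then*
$$\mathbb E_{i,j}|\operatorname{Cov}_\pi(X_i,X_j)|\le\tfrac12\mathbb E_\pi\|Z-Z'\|_1^2+4\sqrt\theta.$$

*Proof.* Let $Y=X-Z=\mathsf Te_{X,[0,r(X)]}$. For $w\in\mathbb R^n$ and $g=\mathsf T^*w$, Cauchy–Schwarz gives
$$\mathbb E_\pi\langle w,Y\rangle^2\le2\,\mathbb E_\pi\int_0^{r(X)}g(r,B(X,r))^2dr\le2\theta\|w\|_2^2.$$
So $\|\operatorname{Cov}_\pi(Y,V)\|_2\le\sqrt{2\theta\operatorname{Var}_\pi V}$ for every scalar $V$. Now write
$$\operatorname{Cov}(X_i,X_j)=\tfrac12\mathbb E_\pi(Z_i-Z_i')(Z_j-Z_j')+\operatorname{Cov}(Y_i,X_j)+\operatorname{Cov}(Z_i,Y_j),$$
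and use $\operatorname{Var}X_j\le1$ and $\mathbb E_i\operatorname{Var}Z_i\le\mathbb E_\pi\|Z-o\|_2^2\le2$. ∎

## 4 Hierarchical codes are hard to round: the lower bounds in Theorems 1.1 and 1.2

Both lower bounds follow from the next statement, by taking $q$ as large as allowed.

**Proposition 4.1.** *There is $c_0>0$ such that for every integer $1\le q\le c_0(t/\log t)^{1/3}$, some ultrametric $\mu$ with at most $q+3$ levels has $\epsilon_t(\mu)\ge cq\log t/t$.*

We use the parameters
$$\eta=\frac1{8\sqrt q},\qquad\tau=\frac tq,\qquad s_0=\frac{\tau}{\log t},\qquad n=\lceil e^{t^2}\rceil.$$

For a discrete random variable $A$ and an observation $Y$, define the *ambiguity*
$$\Gamma(A\mid Y)=\mathbb E\max_a\min\{\Pr(A=a\mid Y),\Pr(A\ne a\mid Y)\}.$$
We allow $A$ to take a dummy value, which is excluded from the maximum. Changing the law of $(A,Y)$ by $\varepsilon$ in total variation changes $\Gamma$ by at most $2\varepsilon$. In particular, adding to $Y$ a variable that can be guessed from $Y$ with error probability $\varepsilon$ changes $\Gamma$ by at most $2\varepsilon$.

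We also use the soft covering bound. If $P_1,\dots,P_M$ are i.i.d. random distributions with mean $P$, and $Y\sim P_1$, then
$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_bP_b,\ P\Big)\le\Pr\Big[\frac{P_1(Y)}{P(Y)}>u\Big]+\frac12\sqrt{\frac uM}.\tag{5}$$
To see this, split each $P_b(y)$ according to whether it exceeds $uP(y)$. The small part has variance at most $uP(y)^2$.

### 4.1 One random tree

Take a tree of depth $q$ in which every node of depth $j-1$ has $M_j$ children. Give each node $b$ an independent uniform vector $\xi_b\in\{\pm1\}^n$. Define magnetizations by $m_{\rm root}=\xi_{\rm root}/4$ and, for a child $b$ of $a$,
$$m_{b,i}=m_{a,i}+\eta\,\xi_{b,i}\,\mathbf 1\{|m_{a,i}|<1/2\}.$$
Call the site $i$ *active* at $a$ if $|m_{a,i}|<1/2$. By Kolmogorov's inequality, a site is active at depth $j-1$ with probability $\lambda_j\ge1-16q\eta^2=3/4$.

Let $P_b$ be the product measure with mean $m_b$. Choose a uniform path $A_0,\dots,A_q$ from the root to a leaf, and draw $X\sim P_{A_q}$.

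Fix a set $S$ of size $s$. For a child $b$ of $a$ put $W_b=P_b(X_S)/P_a(X_S)$. Averaged over the signs, $\log W_{A_j}$ is a sum of $s$ i.i.d. terms bounded by $3\eta$. Their mean $I_j$ is the expected relative entropy between consecutive one-site laws. So $I_j=\Theta(\eta^2)$, and $I_j$ does not depend on the branching numbers. We now choose these numbers to be
$$M_j=\big\lceil\exp\big((j-1+U)\tau I_j\big)\big\rceil,\qquad U\text{ uniform on }[0,3].$$
Since $\tau I_j=\Theta(t/q^2)$, the tree has $e^{O(t)}$ nodes.

**Lemma 4.2.** *Let $s_0\le s\le t$ and $l=\max\{1,\lfloor s/\tau\rfloor\}$. Then $\mathbb E\,\Gamma(A_l\mid X_S)\ge cq^2\log t/t$. Here $\Gamma$ is computed for a fixed tree, and the expectation is over $U$ and the signs.*

*Proof.* Write $s=(l-1+U_*)\tau$, so that $0<U_*<2$. We only use values of $U$ with $|U-U_*|\le1/2$. For these,
$$M_j\le2e^{(s-\tau/2)I_j}\quad(j<l),\qquad M_j\ge e^{(s+\tau/2)I_j}\quad(j>l).$$
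If $c_0$ is small, Hoeffding's inequality gives
$$\Pr\big[|\log W_{A_j}-sI_j|>\tau I_j/4\big]\le2e^{-ct/q^3}\le t^{-10}.\tag{6}$$

*Deeper levels are invisible.* Apply (5) with $u=e^{(s+\tau/4)I_j}$ at each depth $j>l$. It shows that drawing $X$ from $P_{A_l}$ instead of $P_{A_q}$ changes the law of $(A_l,X_S)$ by $O(t^{-9})$ in expected total variation. We make this change. Since the magnetizations form a martingale, (6) still holds for $j\le l$.

*Shallower levels are decodable.* For $j<l$, guess $A_j$ to be a child $b$ of $A_{j-1}$ with $W_b\ge e^{(s-\tau/4)I_j}$. The true child qualifies except with probability $t^{-10}$. Each other child has $\mathbb EW_b=1$, so the probability that any of them qualifies is at most $2e^{-\tau I_j/4}$. We may therefore reveal $A_{l-1}$, at a cost $O(t^{-9})$.

*Level $l$ is sometimes undecided.* The posterior of $A_l$ is now proportional to $W_b$ on the children of $A_{l-1}$. Let $w=W_{A_l}$, and let $\mathcal E$ be the event
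$$\max_{b\ne A_l}W_b<w\le\sum_{b\ne A_l}W_b.$$
This says that $A_l$ is the unique most likely child and has posterior probability at most $1/2$. So for each $U$, the expected ambiguity is at least $\Pr(\mathcal E\mid U)$.

Condition on $m_{A_{l-1}}$ and $X_S$. The weights of the other children are i.i.d. with some law $Q_0$. Independently of them, $w$ has the size-biased law $Q_1(dv)=vQ_0(dv)$. The joint law of $(m_{A_{l-1}},X_S,w)$ does not depend on $U$. With probability at least $1/2-o(1)$, the following three statements hold:

- at least $s/2$ sites of $S$ are active at $A_{l-1}$;
- $Q_1([0,w])\ge1/2$;
- $|\log w-sI_l|\le\min\{s,\tau\}I_l/4$.

The last one follows from Chebyshev's inequality, because both $s/q$ and $t/q^3$ tend to infinity. Assume all three, and condition on $w$ as well. Note that $w\ge1$.

Put $\sigma=\eta\sqrt s\ge t^{1/7}$. Under $Q_1$, the logarithm of the weight is a sum of at least $s/2$ independent terms, each bounded by $3\eta$ and of variance $\Theta(\eta^2)$. By the Berry–Esseen theorem it lies in any unit interval with probability at most $C/\sigma$. Hence
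$$Q_0([w,\infty))\le\sum_{i\ge0}\frac{e^{-i}}w\cdot\frac C\sigma\le\frac{C'}{\sigma w}.$$

Suppose that $32w\le M_l-1\le\sigma w/(4C')$. Then the first inequality in $\mathcal E$ fails with probability at most $1/4$. The sum $\sum_{b\ne A_l}W_b\mathbf 1\{W_b\le w\}$ has mean $\alpha\ge(M_l-1)/2\ge16w$ and variance at most $w\alpha$. By Chebyshev's inequality, the second inequality also fails with probability at most $1/4$.

The assumption on $M_l$ holds for all $U$ in an interval of length $(\log\sigma-O(1))/(\tau I_l)\ge cq^2\log t/t$. By the third statement above, and since $\log\sigma=o(\tau I_l)$, this interval lies in $[0,3]\cap[U_*-1/2,U_*+1/2]$. Integrating over $U$ proves the lemma. ∎

### 4.2 All conditioning sets at once

Take $N=t^8$ independent trees, each with its own $U$, and let $\mu_1,\dots,\mu_N$ be the resulting laws of $X$. Let $\nu_0$ be the uniform measure, and let $\nu_1$ be the product measure with all means equal to $s_0^{-1/2}$. Set
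$$\tilde\mu=\frac14\nu_0+\frac14\nu_1+\frac1{2N}\sum_{K=1}^N\mu_K.$$
Now $A_l$ ranges over the depth $l$ nodes of all the trees, and takes the dummy value on $\nu_0$ and $\nu_1$.

We claim that, with probability $1-o(1)$, every $S$ with $s_0\le|S|\le t$ satisfies
$$\Gamma(A_l\mid X_S)\ge cq^2\log t/t,\tag{7}$$
with $l$ as in Lemma 4.2. There are at most $e^{2t^3}$ such sets. By the Azuma–Hoeffding inequality, an average of $N$ variables in $[0,1]$ is within $t^{-2}$ of the average of their successive conditional means, except with probability $2e^{-2t^4}$. We may therefore use this estimate for all $S$ simultaneously.

First, Lemma 4.2 shows that the average of $\Gamma(A_l\mid X_S)$ over the $N$ trees is at least $cq^2\log t/t$. To prove (7), it remains to guess from $X_S$, with error $O(t^{-2})$, which tree was used, if any.

Let $\xi^K$ be the sign vector at the root of tree $K$, and let $s=|S|$. Say that two trees *collide* if $\sum_{i\in S}\xi^K_i\xi^{K'}_i>s/4$. Given the earlier roots, a tree collides with an earlier tree with probability at most $Ne^{-s/32}$. The same holds in reverse order. So only an $O(t^{-2})$ fraction of the trees take part in a collision.

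Guess a tree $K$ with $\sum_{i\in S}\xi_i^KX_i>s/8$, and answer "none" if there is no such tree. Under $\nu_0$ and $\nu_1$ the error probability is at most $Ne^{-cs}$. Now condition on all the roots. Averaged over the rest of tree $K$, the spins under $\mu_K$ are independent with means $\xi_i^K/4$. So each tree without collisions has expected error at most $Ne^{-cs}$. These errors are independent across trees, so their average is $O(t^{-2})$. This proves (7).

For $|S|<s_0$, let $A'$ indicate the component $\nu_1$. The relative entropy of $\nu_1$ with respect to $\nu_0$ on $S$ is at most $|S|/s_0\le1$. Pinsker's inequality then gives
$$\Gamma(A'\mid X_S)\ge\tfrac14\big(1-2^{-1/2}\big).\tag{8}$$

### 4.3 An exactly ultrametric support

Replace each product measure in $\tilde\mu$ by the uniform distribution on $4^t$ independent samples from it. For a given component and a given $S$, the marginal on $S$ moves by more than $t^{-2}$ in total variation with probability at most $2^{2^t}e^{-2\cdot4^t/t^4}$. A union bound shows that (7) and (8) persist, with smaller constants.

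Regard the $H=e^{O(t)}$ samples as the rows of a matrix. Given the values of $U$, the columns, together with the signs at the corresponding sites, are i.i.d. So with probability $1-o(1)$, every inner product below is within $n^{-1/3}$ of its mean.

- For distinct rows $x,y$, the mean of $\langle x,y\rangle$ is $\mathbb E\,m_{a,1}^2$ if they lie in one tree with last common node $a$. It is $1/s_0$ if both come from $\nu_1$, and $0$ otherwise.
- For a node $a$ of depth $l\ge1$, the mean of $\langle\xi_a,x\rangle$ is $\eta\lambda_l\mathbf 1\{x\text{ lies below }a\}$.
- For the all-ones vector, the mean of $\langle\mathbf 1,x\rangle$ is $s_0^{-1/2}\mathbf 1\{x\text{ comes from }\nu_1\}$.

The quantity $\mathbb E\,m_{a,1}^2$ is positive, and it is an increasing function of the depth of $a$ alone. So the expected Hamming distances form an ultrametric with at most $q+3$ nonzero values. Round them up to even integers $D_{xy}$, which preserves this property.

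We now append columns to make the distances exact. Each new column has at most two entries equal to $-1$.

1. Use columns with a single $-1$ to give every row an even number of $-1$ entries. The Hamming distances $\Delta_{xy}$ are then even, and $|\Delta_{xy}-D_{xy}|\le2E$, where $E=\lceil n^{2/3}\rceil$.
2. For each pair $\{x,y\}$, append $E+(\Delta_{xy}-D_{xy})/2$ columns that equal $-1$ exactly on $x$ and $y$.
3. Append columns with a single $-1$ until each row has received exactly $2EH$ entries $-1$ in steps 2 and 3.

The distance between $x$ and $y$ is now $D_{xy}+4EH-2E$. The resulting measure $\mu$ is therefore ultrametric with at most $q+3$ levels.

*Proof of Proposition 4.1.* Only $n^{2/3+o(1)}$ columns were added. Any $t$ of them all read $+1$ except with probability $2t4^{-t}$. So they change $\Gamma$ negligibly, and every $S$ of size at most $t$ satisfies (7) or (8) under $\mu$, up to constants.

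For every vector $\xi$ with entries in $[-1,1]$,
$$\mathbb E_{i,j}|\operatorname{Cov}(X_i,X_j\mid X_S)|\ge\operatorname{Var}(\langle\xi,X\rangle\mid X_S).$$
In case (7), take $\xi=\xi_a$, extended by zeros, where $a$ attains the maximum in the definition of $\Gamma$. The expected variance is at least $\frac12(\eta\lambda_l)^2\Gamma-O(n^{-1/4})\ge cq\log t/t$. In case (8), take $\xi=\mathbf 1$, which gives $c/s_0=cq\log t/t$. The terms with $i=j$ contribute at most $1/n$. ∎

## 5 Few levels are easy to round: the upper bound in Theorem 1.2

We prove a stronger bound, which counts scales of mass instead of levels. Let $K_t(x)$ be the number of $i\in\{0,\dots,3t-1\}$ such that some ball around $x$ has $\mu$-mass in $(2^{-i-1},2^{-i}]$. If $\mu$ has $k$ levels, then $K_t\le k+1$.

**Proposition 5.1.** *Every ultrametric $\mu$ satisfies $\bar\epsilon_t(\mu)\le C\,\mathbb E[K_t(X)]\log t/t$.*

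*Proof.* Let $\theta=t^{-2}$, and apply Lemma 3.2 with $r=\rho_\theta$. Since $\mathsf T$ is a contraction,
$$\bar\epsilon_t(\mu)\le\frac4t+2\,\mathbb E\int_0^1\sum_{B\in\mathcal P_r:\ \pi(B)\ge\theta}\pi(B)(1-\pi(B))\,dr.$$
Except with probability $1/t$, the observed spin values have $\mu$-probability at least $2^{-2t}/t$. In that case every ball in the sum has $\mu(B)>2^{-3t}$.

For each $i<3t$, consider the balls with mass in $(2^{-i-1},2^{-i}]$, and group them by the maximal such ball $A$ containing them. Two balls in one group cannot be disjoint. So each group is a nested family $(B_r)_{r\in I_A}$. Summing over all groups gives $\sum_A\mu(A)=\mathbb EK_t(X)$. It thus suffices to bound the contribution of one group by $C\mu(A)\log t/t$.

Put $y=\pi(A)$ and $g_r=\pi(B_r\mid A)$. Only $y\ge\theta$ contributes, and
$$\pi(B_r)(1-\pi(B_r))=y(1-y)g_r^2+y\,g_r(1-g_r).$$
By (4), $\|m^A-m\|_2^2\ge2(1-y)^2\int_{I_A}g_r^2\,dr$. So Lemma 3.1 bounds the first term as required.

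The second term contributes at most $\mu(A)$ times $\mathbb E\int_{I_A}g_r(1-g_r)\,dr$, computed with the prior $\mu(\cdot\mid A)$. Work with this prior. Let $Y$ be $\inf\{r\in I_A:X\in B_r\}$, rounded down to a multiple of $1/t$. Then $Y$ determines $\mathbf 1\{X\in B_r\}$ for all $r$ outside an interval of length $1/t$. By (4),
$$\int_{I_A}g_r(1-g_r)\,dr=\mathbb E_\pi\int_{I_A}(\mathbf 1\{X\in B_r\}-g_r)^2dr\le\frac1t+\frac12\mathbb E_\pi\big\|\mathbb E_\pi[X\mid Y]-m\big\|_2^2.$$
By Pinsker's inequality, the expectation of the last term at time $s$ is at most the conditional mutual information between $Y$ and observation $s+1$. These informations sum to at most $\log(t+1)$. ∎

**Remark 5.2.** Section 3 and this proof remain valid for any probability distribution on the coordinates. That distribution is then used for the sampled indices, for $d$, and for the norms.

## 6 Spin glasses in the thermodynamic limit: proof of Theorem 1.3

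We show that the Ghirlanda–Guerra identities leave only $O(\log t)$ scales of mass occupied. For an overlap array put $V_N=\max_{2\le l\le N+1}R_{1,l}$.

Consider first samples from any measure. Suppose that a ball around $X^1$ has mass in $(2^{-i-1},2^{-i}]$ with $i\ge1$, and let $N=2^i$. With probability at least $\frac14(1-e^{-1/2})>1/11$, the next $N$ samples miss this ball and one of the following $N$ hits it. Therefore
$$\mathbb EK_t(X)\le1+11\sum_{i=1}^{3t}\Pr[V_{2^{i+1}}>V_{2^i}].\tag{9}$$

Now consider an array satisfying (1). The sequence $R_{1,2},R_{1,3},\dots$ is a Pólya urn. Independently for each $l$, its $l$-th term is a fresh draw from $\zeta$ with probability $1/l$, and otherwise repeats an earlier term. Let $F_N$ count the fresh draws among the first $N$ terms. Then
$$\Pr[V_{N+1}>V_N]\le\frac1{N+1}\,\mathbb E\frac1{F_N+1}=\frac1{N+1}\int_0^1\prod_{l\le N}\Big(1-\frac ul\Big)du\le\frac1{(N+1)\log(N+1)}.$$
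So $\Pr[V_{2N}>V_N]\le1/\log(N+1)$, and the right side of (9) is $O(\log t)$.

It remains to pass to the limit. Fix $t$ and a large integer $H$. Write $H$ samples from $\mu_n$ as the rows of a matrix, and let $\lambda_n$ be the empirical law of its columns on $\{\pm1\}^H$. For a law $\lambda$ on $\{\pm1\}^H$, let $\nu_\lambda$ be the law of a uniformly chosen row, with the coordinates weighted by $\lambda$.

The quantity $\bar\epsilon_t$ is an average of Lipschitz functions of marginals on at most $2t+1$ coordinates. Hence
$$\mathbb E\bar\epsilon_t(\mu_n)=\mathbb E\bar\epsilon_t(\nu_{\lambda_n})+o_H(1),$$
uniformly in $n$. Moreover, $\bar\epsilon_t(\nu_\lambda)$ is a polynomial in $\lambda$.

Take a subsequence realizing the limit superior, along which the overlap array and $\lambda_n$ converge in law. Let $\lambda$ be the limit of $\lambda_n$. The overlaps of the rows of $\nu_\lambda$ have the law of an $H\times H$ corner of the limiting array. By Theorem 2.1, $\nu_\lambda$ is almost surely ultrametric.

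The samples appearing in (9) come from distinct rows with probability $1-o_H(1)$. So the expectation of $K_t$ under $\nu_\lambda$ is $O(\log t)+o_H(1)$. Apply Proposition 5.1 and Remark 5.2, and let $H\to\infty$. ∎

## 7 The exponent 2/3 is optimal: the upper bound in Theorem 1.1

By Lemma 3.2, we must control the $\ell_1$ distance between two centers on the path to $X$. One is where $X$ and $X'$ separate, and the other is where the posterior mass becomes negligible. We first prove an inequality for test vectors attached to a tree, and then choose test vectors that detect this distance.

### 7.1 Two estimates

The first estimate holds for every $\mu$.

**Lemma 7.1.** *Suppose that each $x$ is assigned a path $\gamma(x)$ in a rooted forest, which starts at a root and has at most $R$ vertices. Give each vertex $a$ a vector $w_a$ with $\|w_a\|_\infty\le\beta$. Let $a(X)$ be the last vertex $a$ of $\gamma(X)$ with $\pi\{x:a\in\gamma(x)\}\ge\theta$, and put $w_{a(X)}=0$ if there is none. Then*
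$$\mathbb E\langle w_{a(X)},X-X'\rangle\le C\beta\log(1/\theta)\left(\sqrt{\frac{\log 2R}t}+\frac Rt\right).$$

*Proof.* Let $L=\log(1/\theta)$, $\psi(y)=\max\{0,\log(y/\theta)\}$ and $f(y)=y\psi(y)$. The function $f$ is convex, with subgradient $f'(y)=\psi(y)+\mathbf 1\{y\ge\theta\}$.

Put $y_{a,s}=\pi_s\{x:a\in\gamma(x)\}$. Put $\Delta_a=w_a-w_{\mathrm{parent}(a)}$, with $\Delta_a=w_a$ at roots. Define
$$G_s=\sum_{a\in\gamma(X)}\psi(y_{a,s})\Delta_a,\qquad\Psi_s=\mathbb E\sum_af(y_{a,s})\in[0,RL].$$
The masses $y_{a,s}$ decrease along $\gamma(X)$. By summation by parts, $G_s$ is a nonnegative combination of the $w_a$ with $a\in\gamma(X)$, of total weight at most $L$.

We evaluate $\Lambda_s:=\mathbb E[(G_{s+1})_iX_i]$, where $i=i_{s+1}$, in two ways.

First, given $X$, the vector $G_{s+1}$ is symmetric in $i_1,\dots,i_{s+1}$. So we may replace $i$ by an average over these $s+1$ indices. Hoeffding's maximal inequality, applied to the at most $R$ vectors on $\gamma(X)$, gives
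$$\Lambda_s\le\mathbb E\langle G_{s+1},X\rangle+L\beta\sqrt{2\log(2R)/t}.$$

Second, conditioning on the first $s+1$ observations gives $\Lambda_s=\mathbb E\sum_af(y_{a,s+1})\Delta_{a,i}X_i$. Expand
$$f(y_{a,s+1})=f(y_{a,s})+f'(y_{a,s})(y_{a,s+1}-y_{a,s})+b_a.$$
Here $b_a\ge0$ and $\mathbb E\sum_ab_a=\Psi_{s+1}-\Psi_s$. Given $i$ and the first $s$ observations, the mean of $(y_{a,s+1}-y_{a,s})X_i$ is $\operatorname{Cov}_{\pi_s}(\mathbf 1\{a\in\gamma(X)\},X_i)$. The terms containing $\psi(y_{a,s})$ therefore add up to $\mathbb E\langle G_s,X\rangle$, and
$$\Lambda_s\ge\mathbb E\langle G_s,X\rangle+\mathbb E\sum_{a\in\gamma(X)}\mathbf 1\{y_{a,s}\ge\theta\}\langle\Delta_a,X-\mathbb E_{\pi_s}X\rangle-2\beta(\Psi_{s+1}-\Psi_s).$$
The vectors $\Delta_a$ in the middle term sum to $w_{a(X)}$. Compare the two bounds and average over $t\le s<2t$. The remaining terms telescope, and $|\langle G_s,X\rangle|\le L\beta$. ∎

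From now on $\mu$ is ultrametric.

**Lemma 7.2.** *For $0<\theta\le1/2$, we have $\mathbb E\,(d(X,X')-\rho_\theta(X))_+^2\le C\log(1/\theta)/t$.*

*Proof.* Put $\rho=\rho_\theta(X)$ and $g(r)=1-\pi(B(X,r))$. By (4), $\|m^{B(X,r)}-m\|_2^2\ge2\int_r^1g(r')^2dr'$. Sum Lemma 3.1 over $\mathcal P_r$ and integrate in $r$. With the convention $0/0=0$, this gives
$$\mathbb E\iint_{\rho\le r\le r'}\frac{g(r')^2}{g(r)}\,dr\,dr'\le\frac{C\log(1/\theta)}t.$$
Let $\ell_i$ be the length of $\{r\ge\rho:2^{-i-1}<g(r)\le2^{-i}\}$. The double integral is at least $\frac18\sum_i2^{-i}\ell_i^2$. On the other hand, given $\pi$ and $X$, the second moment we want is
$$2\iint_{\rho\le r\le r'}g(r')\,dr\,dr'\le2\sum_{i\le j}2^{-(j-i)/2}\,(2^{-i/2}\ell_i)(2^{-j/2}\ell_j)\le C\sum_i2^{-i}\ell_i^2.\qquad∎$$

### 7.2 Exits and approximate orthogonality

Lemma 7.1 needs test vectors that are small in $\ell_\infty$, so we work in $\ell_p$ with $p$ close to $1$. Fix $1<p\le5/4$. For $x\in\mathbb R^n$ define
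$$x^*_i=\|x\|_p^{2-p}|x_i|^{p-1}\operatorname{sgn}x_i.$$
Then $\langle x^*,x\rangle=\|x\|_p^2$ and $\|x^*\|_2\le\|x^*\|_{p/(p-1)}=\|x\|_p$. The uniform convexity inequality of [BCL94] gives
$$\langle x^*-y^*,x-y\rangle\ge(p-1)\|x-y\|_p^2.\tag{10}$$
The map $x\mapsto x^*$ does not preserve the orthogonality of different branches. The purpose of this subsection is to recover it approximately.

Let $J=\lfloor t/\log^2t\rfloor$ and $h=1/J$. Form the tree whose nodes of depth $j\in\{0,\dots,J\}$ are the balls of radius $1-jh$. The root is at the top, and the leaves are the points of $\Omega$. Each node $v$ has a center $z_v$. Put $u_b=z_b-z_{\mathrm{parent}(b)}$, so that $\|u_b\|_2^2\le2h$. We count a node among its own ancestors.

Let $\mathcal W(v)$ be the set of vectors $(z_a-z_b)^*$, where $a$ and $b$ are ancestors of $v$. Let $\Sigma(v)$ consist of all ancestors of those nodes that have a child $b$ with $|\langle w,u_b\rangle|>t^{-2}$ for some $w\in\mathcal W(v)$. Both sets grow as $v$ moves down the tree.

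Vectors $u_b$ with distinct parents are images under $\mathsf T$ of orthogonal vectors of squared norm $2h$. By Bessel's inequality, for each $w\in\mathcal W(v)$ at most $4ht^4$ nodes have a child as above. Hence $|\Sigma(v)|\le t^6$. Since $\Sigma(v)$ is closed under taking ancestors,
$$|\langle w,z_a-z_b\rangle|\le1/t\quad\text{if }w\in\mathcal W(v),\ b\notin\Sigma(v),\text{ and }a\text{ is at or below }b.\tag{11}$$

Call a node $v\ni x$ an *exit of $x$* if $v$ is a leaf, or if the child of $v$ containing $x$ is not in $\Sigma(v)$. Let $\hat v$ be the set of points that have $v$ as an exit. The exits of $x$ strictly above a node $v\ni x$ depend only on $v$. By (11),
$$|\langle w,x-z_a\rangle|\le2\sqrt h\|w\|_2+1/t\quad\text{if }a\text{ is an exit of }x\text{ and }w\in\mathcal W(a).\tag{12}$$

**Lemma 7.3.** *The observations determine a set of* good *points, which contains $X$ with probability at least $1-t^{-4}$ and has the following properties. Let $x,y$ be good, with deepest common node $v$.*

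*(a) If $w\in\mathcal W(x)$ and $a\ni y$ is a node at or below $v$, then $|\langle w,z_a-z_v\rangle|\le2\sqrt h\|w\|_2+1/t$.*

*(b) Either $v$ or its child containing $y$ is an exit of $y$.*

*Proof.* Given $X$, the numbers $u_{b,i_r}X_{i_r}$ for $r\le t$ are i.i.d., with mean $\langle u_b,X\rangle$ and variance at most $2h$. Split them into groups of size $16J$, and let $\mathrm{est}_b$ be the median of the group means. There are at least $c\log^2t$ groups. By Chebyshev's and Hoeffding's inequalities, $|\mathrm{est}_b-\langle u_b,X\rangle|<h$ except with probability $e^{-c\log^2t}$.

Let $\mathcal L(x)$ be the union of the path to $x$, the set $\Sigma(x)$, and the sets $\Sigma(a)$ for $a\in\Sigma(x)$. It has at most $t^{13}$ elements. Call $x$ good if $|\mathrm{est}_b-\langle u_b,x\rangle|<h$ for every non-root $b\in\mathcal L(x)$. A union bound gives the stated probability.

If $v$ has depth at least $J-1$, both claims are immediate. Otherwise let $b$ be the grandchild of $v$ containing $y$. By (3), $\langle u_b,y-x\rangle=2h$. Since $b\in\mathcal L(y)$ and both points are good, $b\notin\mathcal L(x)$.

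In particular $b\notin\Sigma(x)$, so (2) and (11) give (a). If (b) failed, the parent $b'$ of $b$ would lie in $\Sigma(v)\subseteq\Sigma(x)$, and we would have $b\in\Sigma(b')\subseteq\mathcal L(x)$. ∎

Set $\theta=t^{-10}$. Let $a_*$ be the deepest exit $a$ of $X$ with $\pi(\hat a)\ge\theta$.

**Lemma 7.4.** *With probability $1-O(1/t)$, the node $a_*$ exists and is at or below every node containing $X$ whose $\pi$-mass is at least $t^{-2}$.*

*Proof.* By Markov's inequality, we may assume that $X$ is good and that the other points which are not good have total $\pi$-mass at most $t^{-2}/2$.

Let $v_*$ be the deepest node containing $X$ with mass at least $t^{-2}$. Let $a$ be the first exit of $X$ at or below $v_*$. If $a\ne v_*$, its parent $a'$ is not an exit of $X$, so $a\in\Sigma(a')$. Lemma 7.3(b) also shows that every good point of $v_*$ lies in $a'$. Hence $\pi(a')\ge t^{-2}/2$.

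In either case, $a\in\{a'\}\cup\Sigma(a')$ for some node $a'$ of mass at least $t^{-2}/2$. There are at most $2t^3$ such nodes. So $a$ belongs to a set of $O(t^9)$ nodes determined by $\pi$. The probability that also $\pi(\hat a)<\theta$ is therefore $O(t^9\theta)=O(1/t)$. ∎

### 7.3 Induction on scales

Fix an integer $Q\ge1$. For $0\le l\le Q$, choose a power of two $g_l$ such that $c_l:=g_lh$ satisfies
$$t^{-1/3-l/(3Q)}\le c_l<2\,t^{-1/3-l/(3Q)}.$$
Choose an independent uniform shift $\omega\in\{0,\dots,g_0-1\}$. Divide the depths into *$l$-blocks* $[\omega+ig_l,\ \omega+(i+1)g_l)$, for $i\in\mathbb Z$. The $l$-blocks refine the $(l-1)$-blocks.

Let $v$ be the deepest common node of $X$ and $X'$. Let $a_l$ be the first exit of $X$ in the $l$-block containing $a_*$. Define
$$D_l=\|z_{a_l}-z_v\|_p\cdot\mathbf 1\{a_l\text{ is strictly below }v\},$$
with $D_l=0$ if $a_*$ does not exist.

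We may assume that $X$ and $X'$ are good and that the conclusion of Lemma 7.4 holds. All the norms and inner products below are bounded, so this changes their expectations by $O(1/t)$. Put $\varepsilon=t^{-2/3}\log t$, and note that $\sqrt{hc_0}=O(\varepsilon)$.

**Lemma 7.5.** $\mathbb ED_0^2=O(\varepsilon)$.

*Proof.* Let $\ell=h\,(\operatorname{depth}a_*-\operatorname{depth}v)_+$. Then $D_0^2\le2\ell$ and $\ell\le(d(X,X')-\rho_\theta(X))_++h$.

If $a_0$ is at most one step below $v$, then $D_0^2\le2h$. Otherwise Lemma 7.3(b) gives an exit of $X$ that is at or below $v$ and strictly above $a_0$. A boundary between $0$-blocks must then separate $v$ from $a_*$. This has probability at most $\ell/c_0$ over $\omega$. Hence
$$\mathbb ED_0^2\le2h+2\,\mathbb E\ell^2/c_0+O(1/t),$$
which is $O(\varepsilon)$ by Lemma 7.2. ∎

**Lemma 7.6.** *For $1\le l\le Q$,*
$$(p-1)\,\mathbb ED_l^2\le\mathbb ED_{l-1}^2+C\,t^{-2/3+(p-1)+1/(6Q)}\log^2t.$$

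*Proof.* Fix $\omega$. Let $\gamma(x)$ list the first exit of $x$ in each $l$-block that contains one. The earlier entries of this list are determined by any later entry, so the lists are paths in a forest. They have length $O(1/c_l)$. A vertex $a$ of this forest lies on $\gamma(x)$ exactly when $x\in\hat a$.

For such a vertex $a$, let $a^\uparrow$ be the first exit in its $(l-1)$-block, which is determined by $a$. Put
$$w_a=(z_a-z_{a^\uparrow})^*\in\mathcal W(a),\qquad\text{so that}\quad\|w_a\|_2\le\sqrt{2c_{l-1}}.$$

*Upper bound.* Write $x=z_a-z_{a^\uparrow}$. Set to zero the entries of $w_a$ at which $|x_i|>t\|x\|_2$. They form at most a $t^{-2}$ fraction of the coordinates, so $w_a$ changes by $O(1/t)$ in $\ell_1$. The remaining entries are bounded by $t^{p-1}\sqrt{2c_{l-1}}$. Lemma 7.1 gives
$$\mathbb E\langle w_{a_l},X-X'\rangle\le C\,t^{p-1}\sqrt{c_{l-1}}\,\log t\left(\sqrt{\frac{\log t}t}+\frac1{c_lt}\right)+\frac Ct\le C\,t^{-2/3+(p-1)+1/(6Q)}\log^2t.$$

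*Lower bound.* Write $a=a_l$, $b=a_{l-1}=a^\uparrow$ and $w=w_a$. It remains to show that
$$\langle w,X-X'\rangle\ge(p-1)D_l^2-D_{l-1}^2-O(\varepsilon).\tag{13}$$

Suppose first that $a$ is at or above $v$. Then $D_l=0$ and $w\in\mathcal W(X)\cap\mathcal W(X')$. Applying Lemma 7.3(a) to each of $X$ and $X'$ gives $\langle w,X-X'\rangle=O(\varepsilon)$.

Now suppose that $a$ is strictly below $v$. By (12) and Lemma 7.3(a),
$$\langle w,X-X'\rangle=\langle w,z_a-z_v\rangle+O(\varepsilon).$$
There are two cases.

- *The node $b$ is at or above $v$.* By (10),
$$\langle w,z_a-z_v\rangle\ge(p-1)D_l^2+\langle(z_v-z_b)^*,z_a-z_v\rangle.$$
The vector $(z_v-z_b)^*$ lies in $\mathcal W(X')$ and has $\ell_2$ norm at most $\sqrt{2c_{l-1}}$. So the last term is $O(\varepsilon)$ by Lemma 7.3(a).

- *The node $b$ is strictly below $v$.* Put $\alpha=\|z_a-z_b\|_p$. By Hölder's inequality and $D_l\le\alpha+D_{l-1}$,
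$$\langle w,z_a-z_v\rangle\ge\alpha^2-\alpha D_{l-1}\ge\tfrac12\alpha^2-\tfrac12D_{l-1}^2\ge\tfrac14D_l^2-D_{l-1}^2.$$

Since $p-1\le1/4$, both cases give (13). ∎

*Proof of the upper bound in Theorem 1.1.* Lemmas 7.5 and 7.6 give
$$\mathbb ED_Q^2\le C_{p,Q}\,t^{-2/3+(p-1)+1/(6Q)}\log^2t.$$
Let $Z$ be the center of the child of $a_*$ containing $X$, provided that this child exists and has $\pi$-mass below $t^{-2}$. Otherwise let $Z=X$. Lemma 3.2 applies with threshold $t^{-2}$. By the symmetry between $X$ and $X'$, it gives
$$\bar\epsilon_t(\mu)\le2\,\mathbb E\|Z-z_v\|_1^2+4/t.$$

If $\pi(v)<t^{-2}$, then $X'$ lies in the largest node containing $X$ whose mass is below $t^{-2}$. This has probability at most $t^{-2}$. So by Lemma 7.4, with probability $1-O(1/t)$, the node $v$ is at or above $a_*$, and $Z$ is the center of $a_*$ or of its child.

On this event, (2) gives $\|Z-z_v\|_1\le D_Q+\sqrt{2c_Q}$, whether or not $a_Q$ is below $v$. Since $c_Q<2t^{-2/3}$,
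$$\bar\epsilon_t(\mu)\le C_{p,Q}\,t^{-2/3+(p-1)+1/(6Q)}\log^2t.$$
Choosing $p$ and $Q$ with $(p-1)+1/(6Q)<\delta$ completes the proof. ∎

## 8 Conclusion

The optimal rate of correlation rounding is $t^{-1/2}$ for general measures and $t^{-2/3+o(1)}$ for ultrametric ones. Under the Ghirlanda–Guerra identities it is at most $t^{-1+o(1)}$ in the thermodynamic limit. A deep hierarchy of clusters is thus a real obstruction to rounding, but never the worst one.

Some questions remain.

1. Can the factor $t^\delta$ in Theorem 1.1 be replaced by a power of $\log t$? Our loss comes from the induction on scales.
2. Is either logarithm in Theorem 1.3 necessary?
3. How does $\epsilon_t$ behave for the low temperature SK model when $t$ grows with $n$? The regime $t=\Theta(n)$ is the natural one in which to compare it with the example of [JKR18].
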